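\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,float}
\usepackage{tikz}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SCS}{\operatorname{SCS}}
\newcommand{\ind}{\mathbf 1}
\title{\bfseries Lower Bounds on Closure Axioms for Compensated Toll Sharing on General Highway Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether Segments Compensated Sharing (SCS), as extended to general highway networks by \citet{shan2026}, can be characterized by the effects of road closures. A closure cancels the routes through a segment and leaves the network fixed. A closure axiom of order $k$ is a linear equation among the settlements obtained after at most $k$ simultaneous closures. Its coefficients may depend arbitrarily on the network and the weights, and with degree at most $k$ on the sub-highway to which it is applied. Together with additivity, efficiency and zero payments to unused or ineligible segments, axioms of order one characterize SCS on every tree network. We show that no fixed order suffices once cycles are allowed. For surcharge revenue, we construct arbitrarily large outerplanar networks with $n$ segments and maximum degree three that require order at least $(n-115)/80$, for every choice of positive surcharges on the eligible segments. Below this order the axioms do not even determine the initial root lottery. Order $n$ always suffices. For mileage revenue with equal weights, the order required in the worst case is linear in the length of the longest route. The lower bounds also apply to nonlinear polynomial equations among the settlements.
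\end{abstract}

\section{Introduction}

Operators who pool their toll revenue need a reason to accept the rule that divides it. One common reason refers to road closures. If closing a segment would hurt two operators, or two groups of operators, then their losses should stand in an agreed relation. A principle of this kind can be discussed without knowing the formula of the rule, and it often determines that formula. We show that one recently proposed rule cannot be justified in this way unless the comparisons involve a fixed fraction of the whole network at once.

\subsection{Related literature and contribution}

\citet{wu2024} introduce toll allocation among the segments of a line highway. \citet{soto2025} propose Segments Compensated Sharing (SCS) in that setting, relate it to the average tree solution and characterize it by a component fairness axiom. \citet{shan2026} pass to general networks. They characterize their Weighted Proportional Sharing (WPS) method by the effects of closing one segment at a time. Their characterization of SCS is of a different kind, since it takes the lotteries that select a communication tree as given. In their concluding section they ask whether changes in revenues or closures can identify the graph and lotteries used as inputs. They also point out that component fairness would need a new comparison, even on a tree with three arms.

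Comparisons of losses go back to fairness and balanced contributions \citep{myerson1977,myerson1980}. \citet{herings2008} characterize the average tree solution on cycle-free graphs by component fairness. Further axiomatic results on that domain are due to \citet{brink2009}, \citet{mishra2010} and \citet{beal2012}. \citet{herings2010} define the solution on all graphs, and \citet{baron2011} characterize it with an axiom that refers to the underlying set of trees. We know of no earlier lower bound on the number of simultaneous closures that a characterization of this solution must compare.

We prove such a bound for all linear comparisons at once, including those designed for one particular network. The first example is a main road with a sequence of detours on which surcharges are collected. It requires comparisons of order linear in the number of segments, which is the worst possible up to a constant factor (Theorem~\ref{thm:surcharge}). On the same network, a compensated rule with a different root lottery satisfies every lower-order comparison that SCS satisfies (Theorem~\ref{thm:lottery}). For this class of axioms, the question of Shan and Chu about the lotteries therefore has a negative answer. The second example shows that the order is also unbounded for the ordinary average tree solution, with equal weights and no surcharges (Theorem~\ref{thm:mileage}). Branching alone causes no difficulty, as single closures suffice on every tree network (Proposition~\ref{prop:tree}).

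\subsection{Approach and organization}

Each example contains a family of routes indexed by the set of detours taken. If axioms of low order determined SCS, then Cramer's rule would express the share of one segment as a rational function of low degree in these choices. We exclude this by counting depth-first search trees, modulo a prime in the first example and with a formal parameter in the second.

Several tools are borrowed. The passage to one variable is the symmetrization of \citet{minsky1969}. The use of a sequence that vanishes on half of its range follows the study of the algebraic immunity of majority \citep{dalai2006}. The counts lead to values of Bessel polynomials \citep{grosswald1978}, which we treat by a divisibility argument familiar from hypergeometric summation \citep{petkovsek1996}. Treating gadget sizes as variables is the interpolation idea of \citet{valiant1979}. The construction of alternative lotteries uses M\"obius inversion and flows as in random utility theory \citep{falmagne1978,fiorini2004}.

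Section~\ref{sec:prelim} recalls admissible trees. Section~\ref{sec:model} defines the model and the closure axioms. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. Section~\ref{sec:example} works through a small network, and Section~\ref{sec:conclusion} lists open questions. All proofs are in Appendix~\ref{app:proofs}.

\section{Communication tree preliminaries}\label{sec:prelim}

Let $H$ be a connected graph on a finite set $N$. We call its edges links. An \emph{admissible tree} is built by choosing a root $i$, choosing in each component of $H-i$ a neighbour of $i$ as a child of $i$, and continuing from that child within its component. These are the depth-first search trees of $H$ \citep{herings2010,baron2011}. Equivalently, they are the rooted spanning trees in which one end of every link of $H$ is an ancestor of the other. We write $D_i(B)$ for the set consisting of $i$ and its descendants in the tree $B$.

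We use three standard consequences of the construction. First, every path in $H$ is the beginning of some depth-first search. Second, the members of a clique lie on one path from the root. Third, each nonempty connected set $A\subseteq N$ has exactly one member $e$ with $A\subseteq D_e(B)$. We call it the \emph{recipient} of $A$ in $B$.

An \emph{initial lottery} selects the root, and a \emph{branch lottery} selects the child in a component, given the current subgraph and its root. Together these lotteries generate a random admissible tree.

\section{Network model and closure axioms}\label{sec:model}

\subsection{Routes and allocation rules}

We use the model of \citet{shan2026} for one revenue component at a time. The network $G=(V,E)$ is a finite connected simple graph whose $n$ edges are the segments. Segment $e$ has weight $w_e\ge0$ and is \emph{eligible} if $w_e>0$. Let $N\ne\varnothing$ be the eligible set. For mileage revenue $N=E$, while for surcharge revenue $N$ may be smaller. The communication graph $H$ on $N$ links two segments if they share a node or are joined by a path of ineligible segments. When $N=E$ it is the line graph of $G$.

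A route $r$ is a simple path, identified with its segment set $P_r$. Its support $A_r=P_r\cap N$ is connected in $H$. We admit all routes with nonempty support, and $L$ denotes the largest number of segments in such a route. A profile $t$ specifies a revenue $t_r\ge0$ for each route. A rule $\psi$ maps each profile to a nonnegative vector in $\mathbb R^E$.

We call a rule \emph{basic} if it is additive in $t$, distributes the total revenue, and pays nothing to a segment that is ineligible or lies on no route with positive revenue. A nonnegative additive function on $\mathbb R_+$ is linear. Hence the basic rules are exactly those of the form
\[
\psi(t)=\sum_r t_r f^\psi(r),
\]
where each \emph{share vector} $f^\psi(r)$ is a probability vector supported on $A_r$.

WPS is the basic rule with shares proportional to the weights. SCS draws an admissible tree of $H$ with probability proportional to the weight of its root. Its shares are
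\begin{equation}\label{eq:scs}
f_e(r)=\Pr(e\text{ is the recipient of }A_r);
\end{equation}
see \citet[Section~6.3]{shan2026}. Let $p_e$ be the probability that $e$ is the root. Then $f_e(r)\ge p_e>0$ for every $e\in A_r$. With equal weights, SCS is the average tree solution of \citet{herings2010} for the game in which a coalition earns the revenue of the supports it contains.

\subsection{Closure axioms and their order}

For $F\subseteq E$, the profile $t^{-F}$ gives revenue zero to the routes that meet $F$ and agrees with $t$ on the others. A \emph{sub-highway} of $t$ is a nonempty connected set $C$ of segments such that each route with positive revenue is contained in $C$ or has no segment in $C$. The set $E$ is always a sub-highway. We write $\ind_C\in\{0,1\}^E$ for the indicator vector of $C$, and $\ind_e$ for $\ind_{\{e\}}$.

\paragraph{Closure axiom of order $k$.}
Such an axiom specifies a real polynomial $\gamma_{F,e}$ on $\mathbb R^E$ of degree at most $k$ for each $e\in E$ and each $F\subseteq E$ with $|F|\le k$. It requires that
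\begin{equation}\label{eq:axiom}
\sum_{e\in C}\ \sum_{|F|\le k}\gamma_{F,e}(\ind_C)\,\psi_e(t^{-F})=0
\end{equation}
for every profile $t$ and every sub-highway $C$ of $t$.

\medskip
The polynomials may depend on $G$ and $w$ in any way. Revenue terms need not be listed separately, because under a basic rule the revenue that remains in $C$ after closing $F$ is $\sum_{e\in C}\psi_e(t^{-F})$.

For example, weighted balanced contributions for $i,j\in N$,
\begin{equation}\label{eq:bc}
\frac{\psi_i(t)-\psi_i(t^{-\{j\}})}{w_i}=\frac{\psi_j(t)-\psi_j(t^{-\{i\}})}{w_j},
\end{equation}
has order one and constant coefficients. The average version of Shan and Chu sums \eqref{eq:bc} over the eligible members $j$ of a sub-highway containing $i$. It also has order one, with coefficients that are linear in $\ind_C$. For a basic rule, cancelling the routes that use both of two given segments can be written in terms of two closures by inclusion and exclusion.

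We say that a basic rule \emph{imitates SCS at order $k$} if it satisfies every closure axiom of order $k$ that SCS satisfies. The \emph{closure order} $\kappa(G,w)$ is the least $k$ at which no other basic rule imitates SCS. Thus some system of closure axioms of order $k$, of any size, characterizes SCS among the basic rules if and only if $k\ge\kappa(G,w)$.

Nonlinear equations, such as cross-multiplied comparisons of relative losses, give no additional power.

\begin{proposition}[Polynomial equations]\label{prop:poly}
Let $\psi$ imitate SCS at order $k$. If a polynomial equation in the numbers $\SCS_e(t^{-F})$, with $e\in E$ and $|F|\le k$, holds at every profile $t$, then the same equation holds for $\psi$ at every profile.
\end{proposition}

\subsection{Scope of the closure axioms}

Closure has the meaning given to route cancellation by Shan and Chu. Traffic is not rerouted, and the rule is not recomputed on a smaller communication graph. Their recursive axioms compare different graphs and therefore fall outside our class. So do inequalities, and axioms that apply only to special profiles, such as profiles with a single route.

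Some restriction on the dependence on $C$ is unavoidable. Within $C=P_r$, the only route containing both end segments is $r$. With arbitrary functions of $C$ as coefficients, two closures would let an axiom simply list the share vector of each route.

\section{Two upper bounds}\label{sec:upper}

Equation~\eqref{eq:bc} singles out WPS among the basic rules on every network. For SCS we have the following general bound.

\begin{proposition}[General networks]\label{prop:general}
For every network and weight vector, $\kappa(G,w)\le L\le n$.
\end{proposition}

Now let $G$ be a tree, and contract its ineligible segments. Consider two segments $e,g$ that meet at a node of the contracted tree. Let $N_e$ and $N_g$ be the segment sets of the branches at that node that begin with $e$ and $g$, and put
\[
\theta_{eg}=\frac12+\frac{w(N_e)-w(N_g)}{2w(N)},\qquad\text{where } w(S)=\sum_{i\in S}w_i .
\]

\paragraph{Branch fairness.}
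For every such pair and every profile,
\begin{equation}\label{eq:branch}
\theta_{ge}\sum_{i\in N_e}\bigl[\psi_i(t)-\psi_i(t^{-\{g\}})\bigr]
=\theta_{eg}\sum_{i\in N_g}\bigl[\psi_i(t)-\psi_i(t^{-\{e\}})\bigr].
\end{equation}

On a line, $\theta_{eg}=w(N_e)/w(N)$, and the two sides lose the same amount per unit of weight. This is the comparison made by component fairness and its weighted form \citep{herings2008,beal2012}. At a larger junction, each of the two branches is credited with half the weight of the remaining ones.

\begin{proposition}[Tree networks]\label{prop:tree}
If $G$ is a tree, SCS is the unique basic rule satisfying branch fairness. Hence $\kappa(G,w)\le1$.
\end{proposition}

\section{Two lower bounds}\label{sec:lower}

\subsection{Surcharge revenue on a road with detours}

The network $G_m$ in Figure~\ref{fig:detours} has a main road through the nodes $0,1,\dots,2m$. For $i=1,\dots,m$, a detour with consecutive segments $a_i,c_i,b_i$ leads from node $2i-1$ to node $2i$. The eligible segments are those of the detours and the first segment $z$ of the main road. The network is outerplanar, has maximum degree three and has $n=5m$ segments. In its communication graph,
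\[
K=\{z,a_1,b_1,\dots,a_m,b_m\}
\]
is a clique, and $c_i$ is linked only to $a_i$ and $b_i$.

\begin{figure}[H]
\centering
\begin{tikzpicture}[x=1.8cm,y=1.2cm,line width=.85pt,every node/.style={font=\small}]
\draw (0,0) -- node[above] {$z$} (1,0);
\draw[dashed] (1,0) -- (6,0);
\foreach \i/\u/\v in {1/1/2,2/3/4,3/5/6}{
  \draw (\u,0) -- node[left] {$a_{\i}$} (\u,1) -- node[above] {$c_{\i}$} (\v,1)
        -- node[right] {$b_{\i}$} (\v,0);
  \fill (\u,1) circle (2pt); \fill (\v,1) circle (2pt);}
\foreach \u in {0,...,6}{\fill (\u,0) circle (2pt) node[below=3pt] {$\u$};}
\end{tikzpicture}
\caption{The network $G_3$. Dashed segments carry no surcharge.}
\label{fig:detours}
\end{figure}

For $x\in\{0,1\}^m$, let $r(x)$ be the route from $0$ to $2m$ that takes detour $i$ exactly when $x_i=1$. Write $|x|=\sum_i x_i$. For $x\ne0$ define the transfer
\begin{equation}\label{eq:delta}
\delta(x)=\ind_z-\frac1{2|x|}\sum_{i=1}^m x_i(\ind_{a_i}+\ind_{b_i}).
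\end{equation}

\begin{theorem}[Linear lower bound for surcharge revenue]\label{thm:surcharge}
Let $k\ge0$, let $m>16k+23$ be prime, and give the eligible segments of $G_m$ arbitrary positive weights. For each $x\ne0$, add to the SCS share vector of $r(x)$ any multiple of $\delta(x)$ that keeps it nonnegative. The resulting rule imitates SCS at order $k$. Consequently, for every prime $m$,
\[
\kappa(G_m,w)\ge\frac{m-23}{16}=\frac{n-115}{80}.
\]
\end{theorem}

By Proposition~\ref{prop:general} and Bertrand's postulate, the largest closure order among networks with at most $n$ segments is therefore $\Theta(n)$. The amount left undetermined can be almost the entire revenue of a route.

\begin{corollary}[Size of the indeterminacy]\label{cor:size}
Let $m>16k+23$ be prime and let the eligible segments of $G_m$ have equal weights. Let $r$ be the route from $0$ to $2m$ that takes only the last detour. For every $\xi\in[0,1-1/m]$, some rule that imitates SCS at order $k$ gives $z$ the share $\xi$ of $r$.
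\end{corollary}

\subsection{The root lottery}

\citet[Theorem~6.3]{shan2026} obtain SCS from efficiency and two consistency axioms, relative to specified initial and branch lotteries. With other lotteries, the same recursion gives the rule \eqref{eq:scs} for the random tree that they generate. One might accept this form of rule and use closure axioms only to select the lotteries. The lower bound persists.

\begin{theorem}[Low-order axioms do not determine the root lottery]\label{thm:lottery}
Under the assumptions of Theorem~\ref{thm:surcharge}, there are initial and branch lotteries on the communication graph of $G_m$, all with full support, whose rule differs from SCS but imitates it at order $k$. Their initial lottery differs from $(p_e)_{e\in N}$.
\end{theorem}

The theorem concerns what axioms can prescribe. An observer who sees the share vector of the route through all the detours can read the initial lottery from it.

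\subsection{Mileage revenue with equal weights}

The clique $K$ arises because eligible segments communicate through ineligible ones. Abandoning that convention would not restore a characterization of bounded order.

\begin{theorem}[Lower bound for mileage revenue]\label{thm:mileage}
For every $k\ge1$ there is a network $G$ with $O(k^3)$ segments and $L\le448k+272$ such that $\kappa(G,w)>k$ when every segment has weight one.
\end{theorem}

Hence the bound $\kappa\le L$ is tight up to a constant factor even for the ordinary average tree solution on line graphs. The networks in this theorem have junctions of large degree and are not planar.

\section{Numerical illustration on a road with five detours}\label{sec:example}

The network $G_5$ is too small for Theorem~\ref{thm:surcharge}, but it displays the mechanism of the proof. Its communication graph has $171{,}095{,}040$ admissible trees, of which $9{,}335{,}040$ are rooted at $z$. Consider a route $r(x)$ with $j$ detours that avoids detour $i$. The proof defines integers $Z_0(j)$ and $Z_1(j)$ such that $z$ is the recipient in $Z_0(j)+Z_1(j)$ trees rooted at $a_i$, in as many rooted at $b_i$, and in $2Z_1(j)$ trees rooted at $c_i$. Table~\ref{tab:five} lists them.

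\begin{table}[H]
\centering
\caption{Tree counts on $G_5$ and the SCS share of $z$ under equal weights.}
\label{tab:five}
\begin{tabular}{crrcr}
\toprule
Detours $j$ & $Z_0(j)$ & $Z_1(j)$ & Residues modulo 5 & Share of $z$\\
\midrule
0 & 831,360 & 7,672,320 & $(0,0)$ & 1.0000\\
1 & 303,840 & 2,781,120 & $(0,0)$ & 0.3288\\
2 & 183,424 & 1,677,120 & $(4,0)$ & 0.1786\\
3 & 131,232 & 1,199,520 & $(2,0)$ & 0.1137\\
4 & 102,144 & 933,504 & $(4,4)$ & 0.0776\\
\bottomrule
\end{tabular}
\end{table}

With equal weights, WPS gives $z$ the share $1/(3j+1)$, a rational function of degree one. The SCS shares decline in a similar way, but the counts behind them have a threshold. Both are divisible by the prime $m=5$ exactly when $j<(m-1)/2$. For large primes, this threshold and the recurrence obeyed by the later residues exclude any rational formula of low degree.

\section{Conclusions and further extensions}\label{sec:conclusion}

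Among basic rules, single closures determine WPS on all networks and SCS on tree networks. On general networks, the closure order of SCS can be linear in the number of segments for surcharge revenue, and linear in the longest route for mileage revenue. No system of closure axioms of bounded order can therefore replace the lotteries in the recursive characterization of Shan and Chu.

\paragraph{Other route families.}
Each lower bound uses the axioms only on routes between one origin and one destination. The bounds remain valid for every smaller family of admissible routes that contains those routes.

\paragraph{Scope and open questions.}
We have not optimized the constants. For mileage revenue, our bounds place the worst closure order between a multiple of $n^{1/3}$ and $n$, and we do not know whether it is bounded on planar networks. We have not considered whether the communication graph can be identified. Axioms under which the rule is recomputed after links are deleted also need a separate analysis.

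\clearpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Closure axioms route by route}

Given a closure axiom of order $k$, define the vector $\Gamma(\xi,y)\in\mathbb R^E$ by
\[
\Gamma_e(\xi,y)=\sum_{|F|\le k}\gamma_{F,e}(y)\prod_{g\in F}(1-\xi_g).
\]
Its entries have total degree at most $2k$. A basic rule $\psi$ satisfies the axiom if and only if
\begin{equation}\label{eq:routewise}
\Gamma(\ind_{P_r},\ind_C)\cdot f^\psi(r)=0
\quad\text{for every route $r$ and every connected }C\supseteq P_r .
\end{equation}
For necessity, take the profile with unit revenue on $r$ alone. For sufficiency, multiply by $t_r$ and sum over the routes in $C$, noting that the other routes with positive revenue pay nothing to $C$. If the coefficients are constant, \eqref{eq:routewise} does not depend on $C$, so it is enough to impose \eqref{eq:axiom} for $C=E$. This is how we read \eqref{eq:bc} and \eqref{eq:branch} as closure axioms.

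Fix $k$. Call $\delta\in\mathbb R^E$ \emph{invisible at $r$} if it is supported on $A_r$, has sum zero, and satisfies $\Gamma(\ind_{P_r},\ind_C)\cdot\delta=0$ for every connected $C\supseteq P_r$ and every axiom of order $k$ that SCS satisfies. By \eqref{eq:routewise}, adding invisible vectors to the share vectors of SCS gives a rule that imitates SCS at order $k$, provided that the shares stay nonnegative. Since $f(r)$ is positive on $A_r$, one nonzero invisible vector implies $\kappa(G,w)>k$.

\begin{lemma}\label{lem:cramer}
Let $r(x)$, $x\in\{0,1\}^m$, be routes with a common segment such that $\ind_{P_{r(x)}}$ is affine in $x$. Suppose that
\begin{equation}\label{eq:decomp}
f(r(x))=\varphi_0(x)+\sum_{\tau=1}^d U_\tau(x)\,\varphi_\tau(x),
\end{equation}
where the vectors $\varphi_\tau(x)$ are affine in $x$ and the $U_\tau$ are arbitrary real functions. Suppose that $\varphi_1(x^*),\dots,\varphi_d(x^*)$ are indicator vectors of disjoint nonempty subsets of $A_{r(x^*)}$. Then at least one of the following holds.
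\begin{enumerate}
\item[(i)] A nonzero linear combination of $\varphi_1(x^*),\dots,\varphi_d(x^*)$ is invisible at $r(x^*)$.
\item[(ii)] There are polynomials $Q,R$ of degree at most $(d-1)(2k+1)+1$ with $Q(x^*)\ne0$ and $QU_1=R$ on $\{0,1\}^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an axiom of order $k$ satisfied by SCS and a connected set $C\supseteq P_{r(x^*)}$. The set $C(x)=C\cup P_{r(x)}$ is connected, its indicator is affine in $x$, and $C(x^*)=C$. The entries of $c(x)=\Gamma(\ind_{P_{r(x)}},\ind_{C(x)})$ have degree at most $2k$ in $x$. By \eqref{eq:routewise},
\[
\sum_{\tau=1}^d\bigl(c(x)\cdot\varphi_\tau(x)\bigr)U_\tau(x)=-c(x)\cdot\varphi_0(x)
\qquad(x\in\{0,1\}^m).
\]
This is a linear equation in $U_1(x),\dots,U_d(x)$ whose coefficients and right side have degree at most $2k+1$. Collect these equations for all such axioms and sets $C$. Add the efficiency equation $\sum_\tau(\ind_E\cdot\varphi_\tau)U_\tau=1-\ind_E\cdot\varphi_0$, which has degree at most one and a nonzero coefficient row at $x^*$.

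If the coefficient rows at $x^*$ have rank less than $d$, a nonzero vector $\eta$ in their common kernel gives the invisible vector $\sum_\tau\eta_\tau\varphi_\tau(x^*)\ne0$. Otherwise, choose $d-1$ rows that form a basis at $x^*$ together with the efficiency row. Let $Q(x)$ be their determinant, and let $R(x)$ be the determinant with the first column replaced by the right sides. Cramer's identity gives (ii).
\end{proof}

We also use symmetrization. If a polynomial on $\{0,1\}^m$ has degree at most $D$, its average over $\{x:|x|=j\}$ is a polynomial in $j$ of degree at most $D$. Indeed, a product of $s$ distinct variables has average $\binom js/\binom ms$.

\subsection{Proofs of Propositions~\ref{prop:poly}, \ref{prop:general} and \ref{prop:tree}}

\paragraph{Polynomial equations.}
The array $(\SCS_e(t^{-F}))_{e,F}$ is linear in $t$. Extend this linear map to all real vectors $t$, and let $\mathcal V$ be its image. A polynomial that vanishes on these arrays for all $t\ge0$ vanishes on them for all real $t$, hence on $\mathcal V$. Every linear functional that vanishes on $\mathcal V$ is a closure axiom of order $k$ with constant coefficients that SCS satisfies. The rule $\psi$ satisfies it too. Thus each array $(\psi_e(t^{-F}))_{e,F}$ lies in $\mathcal V$. \hfill$\square$

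\paragraph{General networks.}
For routes $s,r'$, the monomial $\prod_{g\in P_s}\xi_g$ equals one at $\xi=\ind_{P_{r'}}$ if $P_s\subseteq P_{r'}$ and zero otherwise. When routes are ordered by size, this matrix is triangular with unit diagonal. Hence for each route $r$ some linear combination $\pi_r$ of the monomials equals one at $r$ and zero at all other routes. It is multilinear of degree at most $L$, so it is a combination of the products $\prod_{g\in F}(1-\xi_g)$ with $|F|\le L$. For each $e$, the vector $\Gamma=\pi_r(\xi)\,(\ind_e-f_e(r)\ind_E)$ therefore defines an axiom of order $L$. By \eqref{eq:routewise} it says exactly that $f^\psi_e(r)=f_e(r)$. \hfill$\square$

\paragraph{Tree networks.}
The graph $H$ is the line graph of the contracted tree, and supports are paths in that tree. An admissible tree is specified by its root and, at each node, an ordering of the incident segments that starts with the one whose branch contains the root. All roots have the same number of trees. Hence $p_i=w_i/w(N)$, and given the root each ordering is uniform among those allowed.

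Let a support contain the adjacent segments $e$ and $g$. Its recipient lies in $N_e$ exactly when $e$ precedes $g$ at their common node. This has conditional probability $1$ if the root is in $N_e$, $0$ if it is in $N_g$, and $1/2$ otherwise. So SCS gives $N_e$ the total share $\theta_{eg}$.

For any basic rule, only routes containing both $e$ and $g$ contribute to \eqref{eq:branch}. Their supports lie in $N_e\cup N_g$, and $\theta_{eg}+\theta_{ge}=1$. Branch fairness thus says precisely that $N_e$ receives the share $\theta_{eg}$ of each such route. SCS satisfies this condition. The condition fixes all partial sums of a share vector along its path, and so fixes the vector. \hfill$\square$

\subsection{An arithmetic lemma}

For integers $\ell,h\ge0$, put
\[
T(\ell,h)=\sum_{i=0}^{\ell}\binom{\ell}{i}2^i(2\ell+h-i)!
=\int_0^\infty e^{-y}y^h(y^2+2y)^\ell\,dy .
\]
For $0\le j\le m-1$ and $\varepsilon\in\{0,1\}$, put
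\begin{equation}\label{eq:Z}
Z_\varepsilon(j)=\sum_{s=0}^j\binom js2^s\,\frac{T(m-1-j,\;2j+1-s+\varepsilon)}{2j+1-s}.
\end{equation}

\begin{lemma}\label{lem:arith}
Let $m>4D+3$ be prime. If real polynomials $S_0,S_1,S_2$ of degree at most $D$ satisfy $S_0(j)Z_0(j)+S_1(j)Z_1(j)=S_2(j)$ for $j=0,\dots,m-1$, then all three are zero.
\end{lemma}

\begin{proof}
\emph{Residues.} Write $q=(m-1)/2$, so that $2D+1<q$. In \eqref{eq:Z} put $\ell=m-1-j$ and $h=2j+1-s$. Then $j+1\le h<2m$. Each factorial in $T(\ell,h+\varepsilon)$ has argument at least $\ell+h$, and $\ell+h\ge\max(h,m)$. Hence $T(\ell,h+\varepsilon)/h$ is an integer, and it is divisible by $m$ if $h\ne m$. The value $h=m$ occurs exactly when $j\ge q$, with $s=2j+1-m$. Wilson's theorem gives $(m+a)!/m\equiv-a!\pmod m$ for all $a\ge0$. Therefore, modulo $m$,
\begin{equation}\label{eq:residue}
Z_\varepsilon(j)\equiv
\begin{cases}
0,&0\le j<q,\\[2pt]
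-\dbinom{j}{2j+1-m}2^{2j+1-m}\,T(m-1-j,\varepsilon),&q\le j\le m-1 .
\end{cases}
\end{equation}
The factor in front of $T$ is not divisible by $m$.

\emph{A recurrence.} For $\ell\ge1$, integration by parts gives
\begin{align*}
T(\ell,0)&=2\ell\,\bigl[T(\ell-1,0)+T(\ell-1,1)\bigr],\\
T(\ell,1)&=(2\ell+1)T(\ell,0)-2\ell\,T(\ell-1,1).
\end{align*}
Let $u_\ell=T(\ell,0)/(2^\ell\ell!)$. The first identity yields $T(\ell,1)/(2^\ell\ell!)=u_{\ell+1}-u_\ell$ for $\ell\ge0$, and the second then yields
\begin{equation}\label{eq:bessel}
u_{\ell+1}=(2\ell+1)u_\ell+u_{\ell-1},\qquad u_0=1,\quad u_1=2 .
\end{equation}
In particular, consecutive terms are coprime integers.

\emph{Reduction modulo $m$.} The hypothesis is a homogeneous linear system with integer coefficients in the coefficients of $S_0,S_1,S_2$. If it has a nonzero real solution, it has an integer solution whose entries are not all divisible by $m$. Reduce such a solution to the field $\mathbb F_m$. By \eqref{eq:residue}, $S_2$ has $q>D$ roots, so $S_2=0$. The polynomials
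\[
X(\ell)=S_1(m-1-\ell),\qquad Y(\ell)=(S_1-S_0)(m-1-\ell)
\]
are then not both zero. The second case of \eqref{eq:residue}, divided by $2^\ell\ell!$, gives $X(\ell)u_{\ell+1}=Y(\ell)u_\ell$ for $0\le\ell\le q$. For $1\le\ell\le q$, this and \eqref{eq:bessel} show that the nonzero vector $(u_\ell,u_{\ell-1})\in\mathbb F_m^2$ solves
\[
X(\ell-1)u_\ell-Y(\ell-1)u_{\ell-1}=0,\qquad
\bigl[(2\ell+1)X(\ell)-Y(\ell)\bigr]u_\ell+X(\ell)u_{\ell-1}=0 .
\]
The determinant must vanish:
\begin{equation}\label{eq:riccati}
X(\ell)X(\ell-1)+(2\ell+1)X(\ell)Y(\ell-1)-Y(\ell)Y(\ell-1)=0 .
\end{equation}
The left side has degree at most $2D+1$ and at least $q$ roots. So \eqref{eq:riccati} is an identity in $\mathbb F_m[\ell]$.

\emph{The contradiction.} By \eqref{eq:riccati}, if one of $X,Y$ were zero, both would be. Dividing $X$ and $Y$ by a common factor $g$ divides \eqref{eq:riccati} by $g(\ell)g(\ell-1)$, so we may assume that they are coprime. Now $X(\ell)$ divides $Y(\ell)Y(\ell-1)$ and hence $Y(\ell-1)$. Likewise $Y(\ell-1)$ divides $X(\ell)X(\ell-1)$ and hence $X(\ell)$. Thus $X$ and $Y$ have the same degree. Since $m$ is odd, the middle term of \eqref{eq:riccati} has larger degree than the other two, which is impossible.
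\end{proof}

\subsection{Proof of Theorem~\ref{thm:surcharge} and Corollary~\ref{cor:size}}\label{app:surcharge}

\paragraph{The admissible trees.}
The clique $K$ lies on one path from the root. Call the path from the root to the last member of $K$ the spine. If $c_i$ is not the root, then either it lies on the spine between $a_i$ and $b_i$, or it is a leaf attached to the later of the two. In the first case we call detour $i$ \emph{joined} and treat it as one block, with two possible orientations. Each remaining member of $K$ is a block by itself. If $c_i$ is the root, its only child is $a_i$ or $b_i$. Subject to this, every choice of joined detours, orientations and order of the blocks gives exactly one admissible tree. In particular, $T(\ell,h)$ counts the arrangements of $\ell$ detours, each of which may be joined, together with $h$ further blocks.

\paragraph{The share vectors.}
A root in $A_{r(x)}$ is itself the recipient. If the root lies outside $A_{r(x)}$, then no $c_i\in A_{r(x)}$ is the recipient, because its parent belongs to $A_{r(x)}$. For such a root, symmetry shows that the $2|x|$ segments $a_i,b_i$ with $x_i=1$ are recipients equally often. Hence \eqref{eq:decomp} holds with $d=2$ and
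\[
\varphi_0(x)=\sum_{e\in A_{r(x)}}p_e\ind_e,\qquad
\varphi_1=\ind_z,\qquad
\varphi_2(x)=\sum_i x_i(\ind_{a_i}+\ind_{b_i}).
\]
Here $U_1(x)$ is the probability that the root lies outside $A_{r(x)}$ and $z$ is the recipient.

Let $j=|x|\le m-1$ and $x_i=0$. A spine that starts in detour $i$ has one of the following initial parts. It may be the joined detour, $a_ic_ib_i$ or $b_ic_ia_i$, which leaves $\varepsilon=0$ further blocks from that detour. Or the detour is not joined and the initial part is $a_i$, $b_i$, $c_ia_i$ or $c_ib_i$, which leaves $\varepsilon=1$ further block.

Fix an initial part. There are $\binom js2^s$ ways to join and orient $s$ of the detours used by the route. The set $A_{r(x)}\cap K$ then occupies $h=2j+1-s$ blocks, and there are $T(m-1-j,h+\varepsilon)$ ways to complete the tree. The segment $z$ is the recipient exactly when it comes first among these $h$ blocks, which happens in a fraction $1/h$ of the completions. Summing over $s$ gives $Z_\varepsilon(j)$. Let $W$ be the sum of the root weights over all admissible trees. We obtain
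\begin{equation}\label{eq:U1}
W\,U_1(x)=W_0(x)Z_0(|x|)+W_1(x)Z_1(|x|)\qquad(|x|\le m-1),
\end{equation}
where
\[
W_0(x)=\sum_i(1-x_i)(w_{a_i}+w_{b_i}),\qquad
W_1(x)=\sum_i(1-x_i)(w_{a_i}+w_{b_i}+2w_{c_i}).
\]

\paragraph{Invisibility.}
Fix $x^*\ne0$ and suppose that case (ii) of Lemma~\ref{lem:cramer} holds. Then $QU_1=R$ with degrees at most $2k+2$. Multiply \eqref{eq:U1} by $Q^2$ and average over $|x|=j$. This gives $S_0Z_0+S_1Z_1=S_2$ for $j=0,\dots,m-1$, where $S_0,S_1,S_2$ are the symmetrizations of $Q^2W_0$, $Q^2W_1$ and $WQR$. Their degrees are at most $D=4k+5$, and $m>16k+23=4D+3$.

A nonzero function on $\{0,1\}^m$ supported on one point has degree $m$. Since $Q(x^*)\ne0$ and $2k+2<m$, the polynomial $Q$ is nonzero at some $x$ with $|x|\le m-1$. As $W_0$ is positive at all points of that level, $S_0(|x|)>0$. This contradicts Lemma~\ref{lem:arith}.

Case (i) therefore holds. The combinations of $\varphi_1$ and $\varphi_2(x^*)$ with sum zero are the multiples of $\delta(x^*)$, so $\delta(x^*)$ is invisible at $r(x^*)$. This proves the first assertion. It follows that $\kappa(G_m,w)>k$ for every integer $k$ with $0\le k<(m-23)/16$, which proves the second.

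For the corollary, $A_r=\{z,a_m,c_m,b_m\}$. With equal weights, symmetry shows that $a_m$ and $b_m$ have equal shares and that $c_m$ has the share $p_{c_m}\le1/m$. Multiples of the transfer \eqref{eq:delta} therefore move the share of $z$ through the whole interval $[0,1-p_{c_m}]$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lottery}}

Let $x^*=(1,\dots,1)$ and $r^*=r(x^*)$. A route containing $z$ has node $0$ as an endpoint. If it also contains every $a_i$ and $b_i$, it must take each detour in turn. So $r^*$ is the only route whose support contains $K$.

\paragraph{A perturbed distribution of trees.}
Each order of $K$ defines an admissible tree with that spine and no joined detour. In this tree, the recipient of a connected set $A$ that meets $K$ is the first member of $A\cap K$. The connected sets that miss $K$ are singletons.

For $e\in K\setminus\{z\}$ and $\{z,e\}\subseteq S\subseteq K$, fix an order that lists $K\setminus S$, then $z$, then $e$, then the rest of $S$. Let $B_{e,S}$ be its tree, and let $B'_{e,S}$ be the tree of the order with $z$ and $e$ exchanged. The recipients of $A$ in these two trees differ exactly when $\{z,e\}\subseteq A\cap K\subseteq S$, and they are then $z$ and $e$. Writing $[B]$ for a unit mass at $B$, define the signed measure
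\[
\nu=\frac1{2m}\sum_{e\in K\setminus\{z\}}\ \sum_{\{z,e\}\subseteq S\subseteq K}(-1)^{|K\setminus S|}\bigl([B_{e,S}]-[B'_{e,S}]\bigr).
\]
It has total mass zero. The sum of $(-1)^{|K\setminus S|}$ over $A\cap K\subseteq S\subseteq K$ is one if $K\subseteq A$ and zero otherwise. Adding $\eta\nu$ to the SCS distribution of trees thus adds $\eta\delta(x^*)$ to the share vector of $r^*$ and changes no other share vector.

For small $\eta>0$ the result is a probability distribution $\mu$ that is positive on every admissible tree. Its rule imitates SCS at order $k$ by Theorem~\ref{thm:surcharge}. Since $A_{r^*}=N$, the recipient of $A_{r^*}$ is always the root. Hence $z$ is the root with probability $p_z+\eta$.

\paragraph{Realization by lotteries.}
Let $\pi(S,i)$ be the probability under $\mu$ that $D_i(B)=S$. Use $\pi(N,\cdot)$ as the initial lottery. Suppose that $\pi(S,i)>0$ and that $S'$ is a component of $H[S]-i$. Let the branch lottery select $j\in S'$ with the conditional probability $\sigma(j\mid S,i,S')$ that $j$ is the child of $i$ in $S'$, given $D_i(B)=S$. This is positive for every neighbour $j$ of $i$ in $S'$, because the subtree on $S'$ can be replaced by any admissible tree of $H[S']$ rooted at $j$. When $\pi(S,i)=0$, use uniform branch lotteries.

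For $S'\ne N$ we have
\[
\pi(S',j)=\sum_{(S,i)}\pi(S,i)\,\sigma(j\mid S,i,S'),
\]
where the sum runs over the pairs for which $S'$ is a component of $H[S]-i$. The corresponding probabilities for the tree generated by the new lotteries obey the same recursion and have the same values at $N$. They equal $\pi$ by downward induction on $|S'|$. Finally, $e\in A$ is the recipient of $A$ with probability $\sum_{S\supseteq A}\pi(S,e)$. The lotteries therefore give the same rule as $\mu$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mileage}}

\paragraph{The network.}
Put $D=28k+16$ and $m=2D+2=56k+34$. The base network $G^\circ$ has nodes $u_0,u,o,o'$ and, for each $i=1,\dots,m$, seven nodes $s_i,\bar s_i,s_i',\bar s_i',v_i,v_i',v_i''$. Its segments are
\begin{itemize}
\item the segment $\rho=u_0u$;
\item the sides of each triangle $s_iv_i\bar s_i$, and the segments $us_i$ and $uv_i$;
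\item the segments $e_i=v_iv_i'$, $e_i'=v_i'v_i''$ and $e_i''=v_i''o$;
\item the \emph{gates} $z=oo'$, $s_is_i'$ and $\bar s_i\bar s_i'$;
\item the \emph{connectors}, which join every pair among the $2m+1$ nodes $o'$, $s_i'$, $\bar s_i'$.
\end{itemize}
A \emph{spur} is a segment leading to a new node of degree one. For integers $M,\lambda\ge1$ and $\Lambda\ge0$, to be chosen below, form $G$ by attaching $M$ spurs at $o$, $\lambda-1$ spurs at each $v_i'$, and a path of $\Lambda$ segments at $u_0$. All weights are one, so SCS draws a uniform admissible tree of the line graph. Every permutation of the indices $i$ induces an automorphism of $G$.

For $x\in\{0,1\}^m$, let $r(x)$ be the route
\[
o,\ o',\ s_1',\ s_1,\ (v_1),\ \bar s_1,\ \bar s_1',\ s_2',\ s_2,\ (v_2),\ \dots,\ \bar s_m,\ \bar s_m',
\]
which visits $v_i$ exactly when $x_i=1$. All these routes contain every gate and use the same connectors.

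\paragraph{Eight unknown functions.}
Call a segment \emph{inner} if it is neither a gate nor a connector. In the line graph, every path between an inner segment and a connector contains a gate. If the root is not inner, the recipient of $P_{r(x)}$ is therefore not inner. It is the gate or connector of the route that is an ancestor of all the other gates and connectors of the route, and it does not depend on $x$. These trees contribute a constant vector $\varphi_0$ to $f(r(x))$.

If the root is inner, the recipient is not a connector. It is the common ancestor among the remaining segments of the route. These segments form eight classes: $\{z\}$; the gates $s_is_i'$ with $x_i=0$ and those with $x_i=1$; the gates $\bar s_i\bar s_i'$ with $x_i=0$ and those with $x_i=1$; the segments $s_i\bar s_i$ with $x_i=0$; the segments $s_iv_i$ with $x_i=1$; and the segments $v_i\bar s_i$ with $x_i=1$. By the symmetry in $i$, the number of trees with an inner root and a given recipient depends only on $|x|$ and on the class of that recipient.

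Hence \eqref{eq:decomp} holds with $d=8$, with the class indicators as $\varphi_1,\dots,\varphi_8$ and $\varphi_1=\ind_z$. The function $U_1(x)$ is a positive constant times $I_{|x|}$, where $I_j$ counts the trees with an inner root and recipient $z$ when $|x|=j$. Fix $x^*$ with $|x^*|=1$, so that all eight classes are nonempty. If case (i) of Lemma~\ref{lem:cramer} holds, then $\kappa(G,w)>k$. In case (ii), $Q$ and $R$ have degree at most $14k+8$. Multiplying $QU_1=R$ by $Q$ and symmetrizing gives polynomials $S,S'$ of degree at most $D$ with
\begin{equation}\label{eq:rational}
S(j)I_j=S'(j)\quad(j=1,\dots,m),\qquad S(1)>0 .
\end{equation}
For a sequence $Y=(Y_1,\dots,Y_m)$, let $\Delta(Y)$ be the determinant of the $m\times m$ matrix with rows
\[
(Y_j,\ jY_j,\ \dots,\ j^DY_j,\ 1,\ j,\ \dots,\ j^D),\qquad j=1,\dots,m .
\]
It is homogeneous of degree $D+1=m/2$ in $Y$. Relation \eqref{eq:rational} forces $\Delta(I)=0$. It remains to choose $M,\lambda,\Lambda$ so that $\Delta(I)\ne0$.

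\paragraph{The effect of spurs.}
Suppose that $M$ spurs are added at a node $v$, and consider trees rooted at $\rho$. The segments at $v$ form a clique and so lie on one path from the root. The parent of a spur is a segment at $v$, and a spur has at most one child, which is also at $v$. The spurs therefore form strings. Each string lies between two old segments at $v$ or hangs below the last old segment at $v$. Suppressing the strings preserves ancestry among the old segments and gives an admissible tree of the old line graph.

Conversely, let an old admissible tree use $\alpha$ links between segments at $v$. It offers $\alpha+1$ places for strings, and each of the $M!\binom{M+\alpha}{\alpha}$ ways to fill them gives an admissible tree. Insertions at different nodes do not interact, because two segments share at most one node.

For an admissible tree $B$ of the line graph of $G^\circ$, let $\alpha(B)\le m$ be the number of its links between segments at $o$. Let $\beta(B)\le m$ be the number of indices $i$ for which it uses the link $e_ie_i'$. For $|x|=j$ put
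\[
Y_j(M,\lambda)=\sum_B\binom{M+\alpha(B)}{\alpha(B)}\lambda^{\beta(B)},
\]
where $B$ runs over the trees rooted at $\rho$ in which $z$ is the recipient of $P_{r(x)}$. The number of such trees for $G$ is $M!\,((\lambda-1)!)^mY_j(M,\lambda)$. The path at $u_0$ is traversed in a unique way, and each of its $\Lambda$ segments, taken as the root, gives the same count as $\rho$. Consequently
\begin{equation}\label{eq:I}
I_j=I_j^0+\Lambda\,M!\,((\lambda-1)!)^m\,Y_j(M,\lambda),
\end{equation}
where $I_j^0$ is the value of $I_j$ for the same $M,\lambda$ and $\Lambda=0$. The function $Y_j$ is a polynomial of degree at most $m$ in each of $M$ and $\lambda$. Its coefficient of $M^m$ is
\[
Y_j^*(\lambda)=\frac1{m!}\sum_{B:\ \alpha(B)=m}\lambda^{\beta(B)} .
\]

\paragraph{The lowest power of $\lambda$.}
We claim that for $1\le j\le m$ the polynomial $Y_j^*$ is nonzero and its lowest power of $\lambda$ is $\lambda^j$.

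Take a tree $B$ counted in $Y_j^*$. Since $\alpha(B)=m$, the $m+1$ segments at $o$ are consecutive on a path from $\rho$. Let $x_i=1$ and suppose that $B$ does not use the link $e_ie_i'$. The only neighbours of $e_i'$ are $e_i$ and $e_i''$, so $e_i'$ is a leaf with parent $e_i''$. By admissibility $e_i$ is an ancestor of $e_i'$. It is then an ancestor of $e_i''$, and so of every segment at $o$, including $z$. Thus $e_i$ is an interior vertex of the tree path from $\rho$ to $z$. Its two neighbours on this path are among $uv_i$, $s_iv_i$ and $v_i\bar s_i$. At least one of them lies on $r(x)$ and is a proper ancestor of $z$, although $z$ is the recipient. This contradiction shows that $\beta(B)\ge j$.

For equality, fix $i_0$ with $x_{i_0}=1$ and form the following path in the line graph. Start at $\rho$. For each $i$ with $x_i=0$ in turn, visit $uv_i,\ e_i,\ s_iv_i,\ us_i$. Then visit $uv_{i_0},\ e_{i_0},\ e_{i_0}',\ e_{i_0}''$, all the other segments $e_i''$, and finally $z$. Extend this path to an admissible tree $B$. We have $\alpha(B)=m$, and $z$ is the recipient because no earlier member of the path lies on $r(x)$. For $x_i=0$, both neighbours of $e_i'$ lie on the path and $e_i''$ is the later one. So $e_i'$ is a leaf attached to $e_i''$, and $\beta(B)\le j$. This proves the claim.

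\paragraph{Choice of the parameters.}
Suppose that $\Delta(Y^*)$ were the zero polynomial in $\lambda$. A kernel vector over $\mathbb R(\lambda)$, with denominators cleared, would give polynomials $S(j,\lambda)$ and $S'(j,\lambda)$, not both zero and of degree at most $D$ in $j$, such that $S(j,\lambda)Y_j^*(\lambda)=S'(j,\lambda)$ for $j=1,\dots,m$. Since $m>D$ and each $Y_j^*$ is nonzero, neither polynomial is zero. Let $\lambda^aS_0(j)$ and $\lambda^bS_0'(j)$ be their lowest terms in $\lambda$. There are at least $m-2D=2$ values of $j\in\{1,\dots,m\}$ at which neither $S_0$ nor $S_0'$ vanishes. At both of them the claim gives $a+j=b$, which is impossible. Hence $\Delta(Y^*)\ne0$.

The polynomial $\Delta(Y(M,\lambda))$ has degree at most $m^2/2$ in each variable. Its coefficient of $M^{m^2/2}$ is $\Delta(Y^*)$, so it is nonzero. It therefore takes a nonzero value at some $(M,\lambda)\in\{1,\dots,m^2\}^2$. Fix such a pair. By \eqref{eq:I}, $\Delta(I)$ is then a polynomial in $\Lambda$ of degree exactly $m/2$, and it is nonzero at some $\Lambda\in\{0,\dots,m/2\}$. For this network case (ii) is excluded, so $\kappa(G,w)>k$.

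The network has $O(m^3)$ segments. Apart from the free ends of spurs, it has $7m+4+\Lambda\le8m-1$ nodes, and a route contains at most two free ends. Hence $L\le8m=448k+272$. \hfill$\square$

\end{document}
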